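\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{Bi-SIS Epidemics on Undirected Graphs - A Short Proof of Monotonicity of Coexistence Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two competing \textit{Susceptible-Infected-Susceptible} (SIS) viruses, each spreading over its own undirected graph on a common set of nodes, with node-independent rates. Doshi, Hu and Eun showed that at a coexistence equilibrium (CE), the probability that a node carries one virus, given that it does not carry the other, is strictly monotone in both effective infection rates. Their argument combines the theory of monotone dynamical systems with differentiation of the equilibrium. In this paper, we give a short algebraic proof which needs neither. It rests on one symmetrized sum, and compares any two CE whose parameters differ in a single rate. For connected graphs on which each virus can invade the equilibrium of the other, the same sum also shows that the CE is unique and smooth in the rates, with partial derivatives of strict sign.
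\end{abstract}

\section{Introduction}\label{sec:intro}

Two viruses, opinions or products often compete for one population while travelling along different sets of links. The \textit{bi-SIS} model \cite{SS} describes this situation by coupling two copies of the network SIS model of Lajmanovich and Yorke \cite{LY}. Unlike a single virus, the pair can settle at a \textit{coexistence equilibrium} (CE), where both are present at every node.

Much of what is known about CE comes from viewing the model as a \textit{monotone dynamical system} (MDS). This gave threshold conditions for coexistence in \cite{DME}, and convergence from almost all initial states, for generic parameters, in \cite{YAL}. Lower bounds on the number of CE were obtained in \cite{AY}, together with examples on directed weighted graphs that have several.

The dependence of a CE on the effective infection rates $\tau_1,\tau_2$ was studied, for undirected graphs, by Doshi, Hu and Eun \cite{DHE}. Let $x_i$ and $y_i$ be the equilibrium probabilities that node $i$ carries Virus 1 and Virus 2. Their main result \cite[Theorem 1]{DHE} is that $x_i/(1-y_i)$ strictly increases and $y_i/(1-x_i)$ strictly decreases in $\tau_1$, with the opposite behaviour in $\tau_2$. Their proof, the only one we know of, has two stages. The first uses strong monotonicity of the flow and convergence of a perturbed trajectory to show that $x_i$ and $y_i$ are monotone \cite[Lemma 1]{DHE}. The second takes the CE to be differentiable in the rates, differentiates the logarithm of the fixed point equations, and estimates quotients of the resulting derivatives.

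In this paper, we prove that theorem, under the assumptions of \cite{DHE}, from the fixed point equations alone. The first stage is replaced by one inequality, obtained by exchanging the indices in a double sum. The second is replaced by the identity
\[
\frac{x_i}{1-y_i}=\frac{u_i}{1+u_i},\qquad u_i=\tau_1\sum_j a_{ij}x_j ,
\]
where $[a_{ij}]$ is the adjacency matrix for Virus 1. The proof involves no trajectories, derivatives or eigenvalues, and calls on no earlier theorem. In a separate proposition, for connected graphs in the coexistence region considered in \cite{DHE}, we show that the CE is unique and smooth in the rates. This recovers the differential form of the result as well.

The inequality itself is of a known type, related to the Picone identity \cite{FL}. He and Ni \cite{HN} introduced cubic identities of this kind to prove stability of coexistence states in Lotka--Volterra competition with diffusion, and Chen, Shi, Shuai and Wu \cite{CSSW} carried them over to patch models. Closest to our argument is the work of Bai and Li on symmetric nonlocal dispersal \cite[Proposition 3.2]{BL}. They use the weight $(a-b)^2/(ab)$ to compare two steady states of one system that are already known to be ordered. We apply their weight to the bi-SIS equations at two different rates, and cut it off for $a\le b$, as is customary in comparison arguments. The order of the two equilibria then becomes a conclusion rather than a hypothesis, and the gap between the rates removes the need to analyze a case of equality.

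Section \ref{sec:model} recalls the model. Section \ref{sec:results} states and discusses the results, whose proofs are collected in the Appendix. An exact example is given in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\section{Bi-SIS Epidemic Model - Preliminaries}\label{sec:model}

\subsection{Notation}
The node set is $\cN=\{1,\dots,N\}$. Vectors and matrices are set in bold, and $x_i$ or $[\vx]_i$ is an entry of $\vx$. The relations $\vx\le\vy$ and $\vx\ll\vy$ mean that $x_i\le y_i$, respectively $x_i<y_i$, at every node. The spectral radius of $\mM$ is $\lambda(\mM)$, and $t_+\triangleq\max\{t,0\}$.

\subsection{The Model and Its Equilibria}
Virus 1 and Virus 2 spread over undirected graphs on $\cN$ with adjacency matrices $\mA$ and $\mB$. These matrices are therefore symmetric and non-negative. Given infection rates $\beta_1,\beta_2>0$ and recovery rates $\delta_1,\delta_2>0$, the infection probabilities evolve as
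\begin{equation}\label{eq:ode}
\begin{split}
\dot\vx&=\beta_1\diag(\ones-\vx-\vy)\mA\vx-\delta_1\vx,\\
\dot\vy&=\beta_2\diag(\ones-\vx-\vy)\mB\vy-\delta_2\vy .
\end{split}
\end{equation}
The effective infection rates are $\tau_k\triangleq\beta_k/\delta_k$ for $k=1,2$.

A CE is an equilibrium of \eqref{eq:ode} with $\vx\gg\0$ and $\vy\gg\0$. Write $s_i\triangleq1-x_i-y_i$. At a CE we have $x_i=\tau_1s_i[\mA\vx]_i$, so $s_i>0$, and the fixed point equations read
\begin{equation}\label{eq:fixed}
\tau_1[\mA\vx]_i=\frac{x_i}{s_i},\qquad \tau_2[\mB\vy]_i=\frac{y_i}{s_i},\qquad i\in\cN .
\end{equation}
In particular, when a CE exists, neither matrix has a zero row.

The remaining facts are needed only for Proposition \ref{prop:smooth}. Suppose that both graphs are connected, $\tau_1\lambda(\mA)>1$ and $\tau_2\lambda(\mB)>1$. Then $\vx=\tau_1\diag(\ones-\vx)\mA\vx$ has exactly one solution $\vx^*$ with $\0\ll\vx^*\ll\ones$ \cite{LY}, the equilibrium of Virus 1 on its own. Define $\vy^*$ likewise from $\tau_2$ and $\mB$. The setting of \cite{DHE} consists of these assumptions and the mutual invasion condition
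\begin{equation}\tag{C3}\label{eq:C3}
\begin{split}
\tau_1\lambda(\diag(\ones-\vy^*)\mA)&>1,\\
\tau_2\lambda(\diag(\ones-\vx^*)\mB)&>1,
\end{split}
\end{equation}
whose label we keep. In this setting at least one CE exists \cite{DME}.

\section{Monotonicity Analysis of the Bi-SIS Model}\label{sec:results}

We begin with the inequality through which the symmetry of the graphs enters.

\begin{lemma}\label{lem:sym}
Let $\mM$ be symmetric and non-negative, let $\vw\gg\0$ and $\vz\in\R^N$, and let $\phi:\R\to\R$ be non-decreasing. Then
\begin{equation}\label{eq:sym}
\sum_{i\in\cN}\phi\Big(\frac{z_i}{w_i}\Big)\big(w_i[\mM\vz]_i-z_i[\mM\vw]_i\big)\le0 .
\end{equation}
If $\phi$ is strictly increasing and the graph of $\mM$ is connected, equality holds only when $\vz$ is a multiple of $\vw$.
\end{lemma}

The quantities of interest at a CE are the conditional probabilities
\[
f_i\triangleq\frac{y_i}{1-x_i},\qquad g_i\triangleq\frac{x_i}{1-y_i}.
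\]
They are most easily read from the \textit{infection pressures} $\vu\triangleq\tau_1\mA\vx$ and $\vv\triangleq\tau_2\mB\vy$. By \eqref{eq:fixed} we have $u_i=x_i/s_i$ and $v_i=y_i/s_i$. Hence $1+u_i+v_i=1/s_i$, and
\begin{align}
x_i&=\frac{u_i}{1+u_i+v_i}, & y_i&=\frac{v_i}{1+u_i+v_i},\label{eq:xy}\\
g_i&=\frac{u_i}{1+u_i}, & f_i&=\frac{v_i}{1+v_i}.\label{eq:fg}
\end{align}
Thus each conditional probability is an increasing function of a single pressure. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\mA$ and $\mB$ be symmetric and non-negative. Let $(\vx,\vy)$ be any CE at rates $(\tau_1,\tau_2)$, and let $(\vx',\vy')$ be any CE at rates $(\tau_1',\tau_2)$, where $\tau_1'>\tau_1$. Then for every $i\in\cN$,
\begin{equation}\label{eq:main}
\frac{y_i'}{1-x_i'}<\frac{y_i}{1-x_i},\qquad
\frac{x_i'}{1-y_i'}>\frac{x_i}{1-y_i},
\end{equation}
and also $x_i'>x_i$ and $y_i'<y_i$. If instead $\tau_2$ is increased while $\tau_1$ is held fixed, all four inequalities are reversed.
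\end{theorem}

The inequalities \eqref{eq:main} and their counterparts for $\tau_2$ are \cite[Theorem 1]{DHE}. Since the two CE are arbitrary, there is no need to select a branch of equilibria or to know that one is stable. Connectivity and \eqref{eq:C3} are not assumed, and the edges may carry weights.

The proof measures how far the expected order fails at node $i$ by $(x_i-x_i')_+$ and $(y_i'-y_i)_+$. Lemma \ref{lem:sym} gives one inequality for each virus. Because the two viruses share the same susceptible probability $s_i$, these inequalities add up to a sum of non-negative terms that is at most zero, and so the order fails nowhere.

The proof of Theorem \ref{thm:main} does not use what follows. In \cite{DHE}, monotonicity is also expressed through the signs of partial derivatives, and the next result shows that these derivatives exist and do not vanish.

\begin{proposition}\label{prop:smooth}
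Let both graphs be undirected and connected, and let $(\vx,\vy)$ be a CE at rates satisfying $\tau_1\lambda(\mA)>1$, $\tau_2\lambda(\mB)>1$ and \eqref{eq:C3}. Then at these rates, and at all sufficiently close ones, there is exactly one CE. It is a smooth function of $(\tau_1,\tau_2)$, and for every $i\in\cN$,
\[
\frac{\partial x_i}{\partial\tau_1}>0,\quad
\frac{\partial y_i}{\partial\tau_1}<0,\quad
\frac{\partial g_i}{\partial\tau_1}>0,\quad
\frac{\partial f_i}{\partial\tau_1}<0 .
\]
The derivatives with respect to $\tau_2$ have the opposite signs.
\end{proposition}

The uniqueness here is at odds with \cite[Fig. 2(c)]{DHE}, which reports three CE, found by numerical integration, on a pair of undirected graphs. We have not rerun that experiment. For symmetric matrices and rates satisfying \eqref{eq:C3}, however, the three computed states cannot be distinct equilibria. There is no conflict with the multiple CE in \cite[Section 2.4]{AY}, where the matrices are not symmetric.

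\section{Numerical Example}\label{sec:example}

Take three nodes, with Virus 1 spreading over the triangle and Virus 2 over a path. Denote the centre of the path by $c$ and either end by $\ell$. When the two ends carry equal values, \eqref{eq:fixed} becomes
\begin{align*}
x_c&=2\tau_1s_cx_\ell, & x_\ell&=\tau_1s_\ell(x_c+x_\ell),\\
y_c&=2\tau_2s_cy_\ell, & y_\ell&=\tau_2s_\ell y_c .
\end{align*}
Table \ref{tab:example} lists exact solutions for $\tau_2=3$ and two values of $\tau_1$, which can be checked by substitution. At both types of node, $x_i$ and $g_i$ rise while $y_i$ and $f_i$ fall, as Theorem \ref{thm:main} predicts. In contrast, $s_c$ rises from $0.200$ to about $0.229$, while $s_\ell$ falls from about $0.278$ to about $0.243$. The change in $s_i$ thus has no fixed sign, which is why the proof pairs the two viruses node by node.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
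\caption{Exact CE for $\tau_2=3$}
\label{tab:example}
\centering
\begin{tabular}{|c|cc|cc|}
\hline
 & \multicolumn{2}{c|}{centre $c$} & \multicolumn{2}{c|}{end $\ell$}\\
 & $\tau_1=2$ & $\tau_1=2.1$ & $\tau_1=2$ & $\tau_1=2.1$\\
\hline
$x_i$ & $2/15$ & $287/459$ & $1/6$ & $41/63$\\
$y_i$ & $2/3$ & $67/459$ & $5/9$ & $67/630$\\
$s_i$ & $1/5$ & $35/153$ & $5/18$ & $17/70$\\
$g_i$ & $2/5$ & $41/56$ & $3/8$ & $410/563$\\
$f_i$ & $10/13$ & $67/172$ & $2/3$ & $67/220$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have derived the monotonicity theorem of \cite{DHE} directly from the fixed point equations of the bi-SIS model on undirected graphs. For connected graphs under \eqref{eq:C3}, the same inequality gives uniqueness and smoothness of the CE. The argument relies on symmetric matrices and on node-independent rates, both of which are part of the model in \cite{DHE}. It would be interesting to know how far either assumption can be relaxed.

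\appendices
\section{Proofs of the Results}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
With $r_i\triangleq z_i/w_i$, the left side of \eqref{eq:sym} equals $\sum_{i,j}m_{ij}w_iw_j\,\phi(r_i)(r_j-r_i)$. Exchanging $i$ and $j$ and averaging the two expressions turns this into
\[
-\frac12\sum_{i,j}m_{ij}w_iw_j\big(\phi(r_i)-\phi(r_j)\big)(r_i-r_j)\le0 .
\]
If $\phi$ is strictly increasing, equality forces $r_i=r_j$ along every edge, so $r_i$ is constant on a connected graph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claim for $\tau_2$ follows from the claim for $\tau_1$ by interchanging the viruses. Primes mark quantities at the second CE. Put
\[
\theta\triangleq\tau_1/\tau_1'<1,\quad p_i\triangleq(x_i-x_i')_+,\quad q_i\triangleq(y_i'-y_i)_+ .
\]
Let $\phi(r)=(r-1)^2/r$ for $r\ge1$ and $\phi(r)=0$ otherwise. This function is non-decreasing, and $ab\,\phi(a/b)=(a-b)_+^2$ for $a,b>0$.

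Apply Lemma \ref{lem:sym} with $(\mM,\vz,\vw)=(\tau_1\mA,\vx,\vx')$ and with $(\mM,\vz,\vw)=(\tau_2\mB,\vy',\vy)$. By \eqref{eq:fixed}, the bracket in \eqref{eq:sym} equals $x_ix_i'(1/s_i-\theta/s_i')$ in the first case and $y_iy_i'(1/s_i'-1/s_i)$ in the second. Therefore
\[
\sum_ip_i^2\Big(\frac1{s_i}-\frac\theta{s_i'}\Big)\le0,\qquad
\sum_iq_i^2\Big(\frac1{s_i'}-\frac1{s_i}\Big)\le0 .
\]
Adding the two gives
\begin{equation}\label{eq:key}
\sum_i(p_i^2-q_i^2)\,\frac{s_i'-s_i}{s_is_i'}+(1-\theta)\sum_i\frac{p_i^2}{s_i'}\le0 .
\end{equation}
Now $s_i'-s_i=(x_i-x_i')-(y_i'-y_i)$, which is positive if $p_i>q_i$ and negative if $p_i<q_i$. Each term of the first sum is thus positive unless $p_i=q_i$. So \eqref{eq:key} forces $p_i=q_i=0$ for all $i$, that is, $\vx'\ge\vx$ and $\vy'\le\vy$.

It follows that $\vu'\ge\vu/\theta\gg\vu$ and $\vv'\le\vv$. By \eqref{eq:xy}, this gives $\vx'\gg\vx$ and $\vy'\ll\vy$. As $\mB$ has no zero row, we then have $\vv'\ll\vv$. Substituting $\vu'\gg\vu$ and $\vv'\ll\vv$ into \eqref{eq:fg} yields \eqref{eq:main}.
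\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
We first show that the Jacobian of \eqref{eq:fixed} in $(\vx,\vy)$ is non-singular, by a computation modelled on \cite{HN} and \cite[Theorem 3.1]{CSSW}. Let $(\vxi,\veta)$ lie in its kernel, and put $\sigma_i\triangleq(\xi_i+\eta_i)/s_i^2$. Then
\[
\tau_1[\mA\vxi]_i=\frac{\xi_i}{s_i}+x_i\sigma_i,\qquad
\tau_2[\mB\veta]_i=\frac{\eta_i}{s_i}+y_i\sigma_i .
\]
Apply Lemma \ref{lem:sym} with $\phi(r)=r|r|$ to $(\tau_1\mA,\vxi,\vx)$ and to $(\tau_2\mB,\veta,\vy)$. The brackets in \eqref{eq:sym} are $x_i^2\sigma_i$ and $y_i^2\sigma_i$, so
\begin{equation}\label{eq:lin}
\sum_i\xi_i|\xi_i|\,\sigma_i\le0,\qquad\sum_i\eta_i|\eta_i|\,\sigma_i\le0 .
\end{equation}
Since $\xi_i|\xi_i|+\eta_i|\eta_i|$ has the same sign as $\sigma_i$, adding these shows that every $\sigma_i$ is zero. Hence $\veta=-\vxi$, and equality holds in both parts of \eqref{eq:lin}. By Lemma \ref{lem:sym}, $\vxi$ is a multiple of $\vx$ and $\veta$ is a multiple of $\vy$.

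If $\vxi\neq\0$, then $\vx$ and $\vy$ are both proportional to $\vw\triangleq\vx+\vy$, and \eqref{eq:fixed} gives
\[
\vw=\tau_1\diag(\ones-\vw)\mA\vw=\tau_2\diag(\ones-\vw)\mB\vw .
\]
The first equality means that $\vw=\vx^*$. An eigenvalue of a non-negative matrix that has a positive eigenvector equals the spectral radius, so the second gives $\tau_2\lambda(\diag(\ones-\vx^*)\mB)=1$. This contradicts \eqref{eq:C3}, and the kernel is therefore trivial.

By the implicit function theorem, the given CE extends to a smooth family $(\vx(\tau_1,\tau_2),\vy(\tau_1,\tau_2))$ of CE on an open set of rates. Let $(\tilde\vx,\tilde\vy)$ be any CE at a point $(\tau_1,\tau_2)$ of this set. For small $\epsilon>0$, Theorem \ref{thm:main} gives
\[
\vx(\tau_1-\epsilon,\tau_2)\ll\tilde\vx\ll\vx(\tau_1+\epsilon,\tau_2),
\]
and the reverse bounds for $\tilde\vy$. Letting $\epsilon\to0$ proves uniqueness.

Finally, write $\partial$ for $\partial/\partial\tau_1$. Theorem \ref{thm:main} implies $\partial\vx\ge\0$ and $\partial\vy\le\0$. Hence $\partial\vu=\mA\vx+\tau_1\mA\,\partial\vx\gg\0$ and $\partial\vv=\tau_2\mB\,\partial\vy\le\0$. Differentiating \eqref{eq:xy} gives
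\begin{align*}
\partial x_i&=s_i^2\big((1+v_i)\,\partial u_i-u_i\,\partial v_i\big)>0,\\
\partial y_i&=s_i^2\big((1+u_i)\,\partial v_i-v_i\,\partial u_i\big)<0 .
\end{align*}
It follows that $\partial\vv\ll\0$, and \eqref{eq:fg} gives $\partial g_i>0$ and $\partial f_i<0$. Interchanging the viruses gives the signs for $\tau_2$.
\end{proof}

\end{document}
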